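# The cost of quantum reinforcement learning is set by what the environment learns about the agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum agents can learn from fewer interactions than classical ones, provided the interaction is not fully recorded. We determine how the cost of learning depends on what is recorded. To every epochal environment we assign its *exposure*: the number of behaviors of the agent that can be told apart by examining everything outside the agent. We construct an agent that learns any environment, within any finite class of models, in a number of epochs nearly linear in its exposure and polylogarithmic in the size of the class. The agent needs no oracles or inverse dynamics, and rewards may be recorded throughout. Conversely, every environment belongs to a class in which a number of epochs linear in its exposure is necessary. The two bounds hold at polynomially related accuracies. As applications, we obtain a single-letter formula for the learning exponent of memoryless noisy environments, the least exposure among quantum extensions of a deterministic classical environment, and exponential improvements in stochastic tasks with delayed rewards.

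*Introduction.–* Dunjko, Taylor and Briegel [1] described learning as a quantum interaction between an agent and an environment, observed by a tester. They settled two extremes. If the tester copies every message, quantum agents gain nothing in learning efficiency. If the environment can be turned into an untested unitary oracle, Grover search gives a quadratic gain. They also identified the obstacle in between: an environment that remembers the agent's actions destroys interference. They asked how far quantum mechanics can help in general, and which quantum extensions of a classical environment are useful.

Later work has enlarged the list of favorable cases. Environments built around Simon's problem allow exponential gains after oracularization [2], and transition oracles reduce regret in Markov decision processes [3]. Classical agents can learn environments with hidden quantum memory under an observability condition [4]. The sequential fat-shattering dimension of finite-memory processes is also known [5]. These results concern particular families. They do not say what makes an arbitrary environment easy or hard.

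Here we answer this question for all epochal environments. The answer is a communication capacity, from the agent to the rest of the world. The closest classical notion is coverability [6], a sufficient condition for efficient exploration when the state of the environment is observed. A quantum agent never observes that state, but it holds its purification, and we show that this is enough.

*Framework.–* An epoch consists of $M$ rounds, after which the environment is re-set. In round $t$ the agent sends an action register $X_t$ and receives a percept register $Y_t$, which includes the reward status. All registers are finite-dimensional. Within an epoch the environment is an arbitrary sequence of channels with memory, that is, a quantum comb [7]. The tester copies a fixed tensor factor of each message in the classical basis. It may thus record nothing, only rewards, all percepts, or everything. A *policy* $\pi$ is the agent's quantum strategy for one epoch.

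We purify both parties and call everything outside the agent *the world*. It comprises the environment's memory, whatever the environment has dissipated, and the tester's record. Let $\sigma^E_t(\pi)$ be the state of the world, including $X_t$, just after the $t$-th action is sent.

**Definition.** For $0<\lambda\le1$, the *exposure* $N_\lambda(E)$ is the largest $n$ for which there are a round $t$, policies $\pi_1,\dots,\pi_n$, and operators $\Pi_i\ge0$ with $\sum_i\Pi_i\le 1$ such that

$$\operatorname{tr}\Pi_i\,\sigma^E_t(\pi_i)\ge\lambda\qquad\text{for all } i. \tag{1}$$

The policies need not be distinct.

Thus $\log N_\lambda(E)$ is the one-shot classical capacity from the agent to the world, at success probability $\lambda$. It does not refer to rewards or to a model class. Logarithms are in base two.

Let $\Delta(E,E')$ be the largest trace distance, over all policies, between the agent's final states in $E$ and $E'$ [7]. A model with $\Delta\le\epsilon$ predicts every $[0,1]$-valued figure of merit of an epoch to within $\epsilon$. It therefore yields a $2\epsilon$-optimal policy in any desired set of policies, for instance the classical ones.

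Fix $0<\epsilon,\delta\le1/3$ and a known class $\mathcal E$ of environments. An agent *learns $E$ within $\mathcal E$ in $T$ epochs* if two conditions hold:

1. Whichever member of $\mathcal E$ it faces, it outputs a model at distance more than $\epsilon$ with probability at most $\delta$.
2. Facing $E$, it outputs a model within $\epsilon$ after at most $T$ epochs, with probability at least $1-\delta$.

The agent may act coherently across epochs.

*Exposure and the limits of learning.–* Our main result is the following.

**Theorem 1.**

*(a) Let $\lambda=(\epsilon/12M)^2$. For every finite class $\mathcal E$ with $|\mathcal E|\ge2$ there is one agent that learns each $E\in\mathcal E$ within $\mathcal E$ in*

$$\tilde O\!\left(N_\lambda(E)\,M^2\epsilon^{-2}\log^4|\mathcal E|\right) \tag{2}$$

*epochs. The tilde hides a factor polylogarithmic in $\log N_\lambda(E)$, $\log|\mathcal E|$ and $1/\delta$.*

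*(b) Let $E$ be any environment and $n=N_{3\epsilon}(E)$. Add to the percepts a recorded prize bit, which $E$ never sets. There are environments $E_1,\dots,E_n$ such that learning $E$ within $\{E,E_1,\dots,E_n\}$ takes at least $n/18$ epochs. In each $E_i$ some policy wins the prize with probability at least $3\epsilon$ per epoch. Yet for every agent and every $T$ there is an $E_i$ in which the probability of winning it even once in $T$ epochs is at most $2\sqrt{T/n}$.*

Both bounds depend on the exposure of $E$ alone, and Eq. (2) contains no dimension. Consequently, *a family of environments can be learned within every finite class in $\mathrm{poly}(M,1/\epsilon,\log|\mathcal E|)$ epochs if and only if its exposure is $\mathrm{poly}(M,1/\lambda)$.*

Under a fully classical tester with action set $\mathcal A$, every environment has exposure of order $|\mathcal A|^M/\lambda$. Polynomial learnability in this sense is therefore possible only through quantum interaction. Particular classes can be easier than part (b) suggests. The quadratic gain of [1], for example, rests on the promise that rewards leave no record during the search.

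The agent of part (a) keeps a set of surviving models and repeats three steps.

Step 1: It computes one superposition of policies whose world state covers that of every other policy, on average over the survivors. Small exposure guarantees that such a superposition exists.

Step 2: It runs this superposition, stores the resulting quantum states, and selects a model that reproduces them.

Step 3: If more than half of the survivors agree with the selected model on this experiment, it halts. Otherwise it discards those that disagree.

Halting is safe because the agent's state determines the world's state up to an isometry. Two models that agree on the experiment can thus be identified, round by round, on the covered part of the world. They must then agree on policies that were never tried. Physically, two branches of the superposition interfere exactly to the extent that they leave the world in the same state. The loss of interference tells the agent which behaviors have the same consequences.

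*Noisy environments.–* Consider an untested environment that applies a fixed channel $\mathcal N:X\to Y$ in every round. For an input $\rho$, let $\rho_Y$ be the output and $\rho_B$ the output of the complementary channel. With $H$ the von Neumann entropy, define

$$\gamma(\mathcal N)=\max_\rho\Big\{H(\rho_B)-\max\{0,\,H(\rho_Y)-H(\rho)\}\Big\}. \tag{3}$$

**Theorem 2.** *If $\lambda\le1/3$ and $\log(1/\lambda)=o(M)$, this environment has exposure $N_\lambda=2^{\gamma(\mathcal N)M+o(M)}$.*

For fixed $\epsilon\le1/9$, Theorem 1 makes $\gamma$ the exact exponent of learning this environment, in the worst case over classes with $\log|\mathcal E|=2^{o(M)}$. In particular, it is the exponent of certifying that a noisy device has no memory, against such a class of alternatives.

The exponent vanishes exactly for perfectly correctable channels. For a Pauli channel it is the Shannon entropy of the error distribution. Complete dephasing of a $d$-level system gives the classical value $\log d$. Complete depolarization gives $2\log d$, so a quantum environment can be quadratically harder than any classical one with $d$ actions.

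*Application to classical task environments.–* A deterministic classical environment assigns a percept sequence $\mathbf s(u)$ to each action word $u$. We let the tester record all percepts, including rewards, and let the environment hand back the action register. An *extension* is any quantum environment that answers classical actions, with certainty, by the same action and the prescribed percept.

Call two words $u,v$ of equal length equivalent if $\mathbf s(uz)=\mathbf s(vz)$ for every continuation $z$, including the empty one. Appending an action $a$ sends each class $q$ to a class $qa$. Give the empty word weight $m=1$, and set

$$m(q)=\max_{a\in\mathcal A}\sum_{q':\,q'a=q}m(q'),\qquad w=\max_{t<M}\ \sum_{q\text{ of length }t}m(q). \tag{4}$$

**Theorem 3.** *If $1/\lambda$ is an integer, the least exposure of any extension is exactly $|\mathcal A|\,w/\lambda$. It is attained by a classical reversible machine.*

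Suppose the only informative percept is a final binary reward. If $k\ge1$ words are rewarded, then $w\le kM$, and polynomial exposure is achievable. If instead a binary word is rewarded whenever it contains two consecutive ones, the weights grow as Fibonacci numbers. Every extension of this three-state environment has exponential exposure.

Randomness and dissipation need not increase exposure. Call an environment *driven* if it has the following form. Its recorded percepts come from an arbitrary stochastic process that ignores the actions. In each round, a hidden register with $L$ states undergoes a permutation controlled by the action and the earlier percepts, and the action register is returned. The final reward depends in any stochastic way on the percepts and the hidden register.

**Corollary.** *Every driven environment is learned, within any finite class containing it, in $\tilde O(L|\mathcal A|M^4\epsilon^{-4}\log^4|\mathcal E|)$ epochs.*

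An example is the task with random percepts and delayed reward discussed at the end of [1]. An unknown rule assigns a correct action to each percept history, and only $M$ correct actions earn a reward. A counter realizes this with $L=M+1$. The cost is then polynomial for any class of rules with descriptions of polynomial length. Already for rules that ignore the percepts, a classically tested agent needs $\Omega(|\mathcal A|^M)$ epochs, and the phase-flip oracle of [1] needs $\Omega(|\mathcal A|^{M/2})$ calls [8].

*Conclusions.–* Over arbitrary model classes, the cost of learning an environment is the number of behaviors that the outside world can distinguish. This makes the memory obstacle of [1] quantitative, and shows that exponential improvements require neither oracles nor unrecorded rewards. Our bounds count interactions, not computation. The agent needs a quantum memory across epochs, re-sets, and a finite class containing the true environment. We have not optimized the polynomial and logarithmic factors.

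# Appendix

Section I fixes the purified description of an interaction. Sections II and III prove the two parts of Theorem 1. Section IV proves Theorem 2, and Section V treats classical task environments. For Hermitian $D$, we write $D_+$ for its positive part.

## I. Purified interactions

An environment is a sequence of isometries $V_t:W_{t-1}X_t\to W_tY_t$, and a policy is a sequence of isometries $U_t:R_{t-1}Y_{t-1}\to R_tX_t$. The registers $W_0,R_0,Y_0$ are trivial, and $W_t$ includes the tester's record. The joint state vectors are

$$\phi_0=1,\qquad \psi_t=U_t\phi_{t-1},\qquad \phi_t=V_t\psi_t .$$

The world state $\sigma_t$ is the marginal of $\psi_t$ on $W_{t-1}X_t$. The agent's state $\rho_t$ is the marginal of $\phi_t$ on $R_tY_t$. Two purifications of the same environment differ by partial isometries on the $W_t$ that do not depend on the policy [7], so the exposure is well defined.

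An additional copy of a recorded value does not affect the interaction. We therefore adopt the convention, also in Eq. (1), that policies keep a copy of the record and use it only as a control. This leaves $\Delta$ unchanged. It makes $\sigma_t$ block diagonal in the record, which at that moment includes the recorded factor of $X_t$.

Given policies $\pi_x$ and probabilities $p_x$, let $\pi_p$ prepare $\sum_x\sqrt{p_x}\,|x\rangle$ in a private register and run $\pi_x$ controlled on it. In every environment,

$$\sigma_t(\pi_p)=\sum_xp_x\,\sigma_t(\pi_x). \tag{5}$$

**Lemma 1.** *If $\sigma_t(\pi)\le\mu_t$ for all $t$ and $\pi$, then $N_\lambda\le\max_t\operatorname{tr}\mu_t/\lambda$. If $n$ policies give mutually orthogonal world states in some round, then $N_\lambda\ge n\lfloor1/\lambda\rfloor$.*

*Proof.* For the first claim, sum Eq. (1) over $i$. For the second, split each support projector into $\lfloor1/\lambda\rfloor$ equal parts. ∎

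Under a fully classical tester, agent and environment are in a product state given the history $h$. Hence $\sigma_t(\pi)\le\sum_h|h\rangle\langle h|\otimes\omega_h$, where $\omega_h$ is independent of $\pi$ and its trace is the probability of the percepts of $h$ given its actions. The right side has trace $|\mathcal A|^t$. Fixed action words give orthogonal states, so $|\mathcal A|^M\lfloor1/\lambda\rfloor\le N_\lambda\le|\mathcal A|^M/\lambda$.

## II. Construction of the agent

### A. Covering all policies

The first step is a random-coding argument. It uses Cheng's one-shot bound [9], whose short proof we include.

**Lemma 2.** *Let $C\ge N_\lambda(E)$. For every finite ensemble $(p_x,\pi_x)$ and every round $t$,*

$$\sum_xp_x\operatorname{tr}\big(\sigma_t(\pi_x)-C\sigma_t(\pi_p)\big)_+\le2\lambda .$$

*Proof.* Let $A,A'\ge0$, $S=A+A'$ and $D=A-A'$, and work on the support of $S$. Put $Z=\operatorname{sgn}D$ and $y=\operatorname{tr}(S^{-1/2}DS^{-1/2}D)$. By the Cauchy–Schwarz inequality,

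$$\|D\|_1=\operatorname{tr}\big[(S^{1/4}ZS^{1/4})(S^{-1/4}DS^{-1/4})\big]\le\sqrt{y\operatorname{tr}S}\le\tfrac12(y+\operatorname{tr}S).$$

Since $A=(S+D)/2$, it follows that

$$\operatorname{tr}(S^{-1/2}AS^{-1/2}A)=\tfrac14(\operatorname{tr}S+2\operatorname{tr}D+y)\ge\operatorname{tr}D_+ . \tag{6}$$

Now let $n=N_\lambda(E)+1$, and draw $x_1,\dots,x_n$ independently from $p$. Put $A_i=\sigma_t(\pi_{x_i})$, $S=\sum_iA_i$, $\Pi_i=S^{-1/2}A_iS^{-1/2}$ and $q_i=\operatorname{tr}\Pi_iA_i$. By Eq. (6), Eq. (5), and convexity of $D\mapsto\operatorname{tr}D_+$,

$$\mathbb E\,q_i\ge\sum_xp_x\operatorname{tr}\big(\sigma_t(\pi_x)-(n-1)\sigma_t(\pi_p)\big)_+ .$$

As $n-1\le C$, failure of the lemma would give a draw with $\sum_iq_i>2n\lambda$. Split each $\Pi_i$ into $\lfloor q_i/\lambda\rfloor$ equal parts, dropping it if this number is zero. This gives more than $n$ operators satisfying Eq. (1), a contradiction. ∎

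For an environment $F$ and a constant $C$, define the weight of $\pi$ that is left uncovered by $\bar\pi$:

$$u^F(\pi,\bar\pi)=\sum_{t=1}^M\operatorname{tr}\big(\sigma^F_t(\pi)-C\sigma^F_t(\bar\pi)\big)_+ .$$

In Lemma 2 the covering policy $\pi_p$ does not depend on the environment. This lets one policy serve many models at once. The minimax argument is modeled on one for contextual bandits [10].

**Lemma 3.** *Let $\mathcal V$ be a finite nonempty set of environments, each with $N_\lambda\le C$. There is a policy $\bar\pi$ such that, for every policy $\pi$,*

$$\frac1{|\mathcal V|}\sum_{F\in\mathcal V}u^F(\pi,\bar\pi)\le3M\lambda .$$

*Proof.* The tuples $(\sigma_t^F(\pi))_{F,t}$ form a bounded subset of a finite-dimensional space. Choose finitely many policies $\pi_x$ such that each tuple is within $\lambda$ of one of theirs, in trace norm in every component. For distributions $p,q$ on $x$, let

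$$g(p,q)=\sum_xp_x\,\frac1{|\mathcal V|}\sum_{F\in\mathcal V}u^F(\pi_x,\pi_q).$$

This function is continuous, linear in $p$ and convex in $q$. Lemma 2 gives $g(p,p)\le2M\lambda$. By the minimax theorem, some $q$ has $g(p,q)\le2M\lambda$ for all $p$. Take $\bar\pi=\pi_q$. Replacing $\pi_x$ by a policy that it approximates changes each $u^F$ by at most $M\lambda$. ∎

### B. From one experiment to all policies

For environments $F,G$ and a policy $\bar\pi$, let $b_t$ be the Bures distance between the agent's states after round $t$:

$$b_t^2=2-2\Big\|\sqrt{\rho^F_t(\bar\pi)}\sqrt{\rho^G_t(\bar\pi)}\Big\|_1,\qquad b_{\bar\pi}(F,G)=\Big(\sum_{t=1}^Mb_t^2\Big)^{1/2}.$$

The function $b_{\bar\pi}$ is symmetric and satisfies the triangle inequality. The next lemma assumes nothing about $G$. It is related to the continuity of Stinespring dilations [11].

**Lemma 4.** *For all environments $F,G$ and policies $\pi,\bar\pi$,*

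$$\tfrac12\big\|\rho^F_M(\pi)-\rho^G_M(\pi)\big\|_1\le2\sqrt{M\big[C\,b_{\bar\pi}(F,G)^2+u^F(\pi,\bar\pi)\big]} .$$

*Proof.* Append idle ancillas to $G$ so that $\dim W^G_t\ge\dim W^F_t$ for all $t$. Uhlmann's theorem gives isometries $K_t:W^F_t\to W^G_t$ with

$$\|K_t\phi^F_t(\bar\pi)-\phi^G_t(\bar\pi)\|=b_t .$$

Set $K_0=1$ and $b_0=0$. Define

$$\Gamma_t=K_tV^F_t-V^G_tK_{t-1},\qquad e_t(\pi)=K_t\phi^F_t(\pi)-\phi^G_t(\pi).$$

The operator $\Gamma_t$ acts on $W^F_{t-1}X_t$, does not depend on $\pi$, and has norm at most $2$. The agent's isometry $U_t$ commutes with $K_{t-1}$, so for every policy

$$e_t(\pi)=\Gamma_t\psi^F_t(\pi)+V^G_tU_t\,e_{t-1}(\pi). \tag{7}$$

For $\bar\pi$, Eq. (7) gives $\|\Gamma_t\psi^F_t(\bar\pi)\|\le b_t+b_{t-1}$. For $\pi$, we use $0\le\Gamma_t^\dagger\Gamma_t\le4$ to obtain

$$\|\Gamma_t\psi^F_t(\pi)\|^2=\operatorname{tr}\Gamma_t^\dagger\Gamma_t\,\sigma^F_t(\pi)\le C(b_t+b_{t-1})^2+4\operatorname{tr}\big(\sigma^F_t(\pi)-C\sigma^F_t(\bar\pi)\big)_+ .$$

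Equation (7) also gives $\|e_M(\pi)\|\le\sum_t\|\Gamma_t\psi^F_t(\pi)\|$. By Cauchy–Schwarz,

$$\|e_M(\pi)\|^2\le4M\big[C\,b_{\bar\pi}(F,G)^2+u^F(\pi,\bar\pi)\big].$$

The vectors $K_M\phi^F_M(\pi)$ and $\phi^G_M(\pi)$ purify the two states in the statement, so $\|e_M(\pi)\|$ bounds their trace distance. ∎

### C. Proof of Theorem 1(a)

We use the following special case of Theorem 1.5 of Bădescu and O'Donnell [12].

**Lemma 5** [12]. *Suppose an unknown state is one of $h\ge2$ known states, and let $0<\delta'<1/2$ and $\ell=\log(2/\delta')$. From $O(\ell\log^3h+\ell^2\log h)$ copies one can select, except with probability $\delta'$, a listed state within trace distance $1/4$ of it.*

The agent proceeds in stages $j=0,1,2,\dots$, using the halving principle [13]. In stage $j$ it sets

$$C=2^j,\qquad r^2=M\lambda/C,\qquad k=\lceil r^{-2}\rceil,\qquad \mathcal V=\{F\in\mathcal E:N_\lambda(F)\le C\}.$$

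While $\mathcal V$ is nonempty, it repeats the following pass.

1. Choose $\bar\pi$ for $\mathcal V$ by Lemma 3.
2. Prepare copies of $\Omega_E=\bigotimes_{t=1}^M\rho^E_t(\bar\pi)^{\otimes k}$. One factor $\rho^E_t(\bar\pi)$ is obtained by running $\bar\pi$ for $t$ rounds, storing $R_tY_t$, and finishing the epoch with fixed actions. Apply Lemma 5 to the list $\{\Omega_F\}_{F\in\mathcal E}$ with $\delta'=\delta/[2(j+1)^2(1+\log|\mathcal E|)]$. Call the selected model $\hat E$.
3. Let $\mathcal V'=\{F\in\mathcal V:b_{\bar\pi}(F,\hat E)\le r\}$. If $|\mathcal V'|>|\mathcal V|/2$, output $\hat E$ and halt. Otherwise replace $\mathcal V$ by $\mathcal V'$.

A stage has at most $1+\log|\mathcal E|$ passes. All selections therefore succeed except with probability $\delta$, and we assume that they do. In each pass the fidelity of $\Omega_E$ and $\Omega_{\hat E}$ is then at least $3/4$, so

$$\tfrac34\le\prod_t(1-b_t^2/2)^k\le\exp\!\big(-k\,b_{\bar\pi}(E,\hat E)^2/2\big).$$

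Hence $b_{\bar\pi}(E,\hat E)\le r$.

*Accuracy.* Suppose the agent halts, in any stage, and fix a policy $\pi$. Since $|\mathcal V'|>|\mathcal V|/2$, Lemma 3 provides $F\in\mathcal V'$ with $u^F(\pi,\bar\pi)\le6M\lambda$. This $F$ may depend on $\pi$. It satisfies $b_{\bar\pi}(F,\hat E)\le r$ and $b_{\bar\pi}(F,E)\le2r$. Applying Lemma 4 with $G=\hat E$ and with $G=E$ gives

$$\tfrac12\big\|\rho^E_M(\pi)-\rho^{\hat E}_M(\pi)\big\|_1\le2M\sqrt\lambda\,(\sqrt7+\sqrt{10})<12M\sqrt\lambda=\epsilon .$$

As $\pi$ was arbitrary, $\Delta(E,\hat E)\le\epsilon$.

*Cost.* In the first stage with $2^j\ge N_\lambda(E)$, the set $\mathcal V$ contains $E$, and $E$ is never removed. The agent therefore halts in this stage at the latest. One copy of $\Omega_E$ costs $Mk\le2^{j+1}/\lambda$ epochs. Multiplying by the numbers of copies and passes, and summing over $j$, gives

$$O\big(N_\lambda(E)\,\lambda^{-1}\,\ell^2\log^4|\mathcal E|\big),\qquad \ell=\log\frac{\log(2N_\lambda(E))\,\log(2|\mathcal E|)}{\delta}.$$

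This is Eq. (2). ∎

## III. The converse

We prove Theorem 1(b). Take $t$, $\pi_i$ and $\Pi_i$ attaining $n=N_{3\epsilon}(E)$. The world states are block diagonal in the record, so we may pinch each $\Pi_i$ to be block diagonal too.

The environment $E_i$ runs the purified version of $E$, retains until the end of the epoch whatever $E$ would dissipate, and keeps its own copy of the record. On receiving the $t$-th action it performs the measurement with Kraus operators $\sqrt{\Pi_i}$ and $G_i=\sqrt{1-\Pi_i}$. It sets the prize bit on the first outcome, and then continues as $E$. The measurement uses the record only as a control, so $E_i$ needs no access to the tester. The policy $\pi_i$ wins with probability at least $3\epsilon$, and hence $\Delta(E,E_i)\ge3\epsilon$.

Purify an arbitrary agent over $T$ epochs, adding idle epochs if it halts early. Let $\Psi$ be the global vector when it faces $E$. Let $\Psi_k$ be the value of this vector just after the $t$-th action of epoch $k$, and put

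$$P_i=\sum_{k=1}^T\langle\Psi_k|\Pi_i|\Psi_k\rangle .$$

Since $\sum_iP_i\le T$, we can fix $i$ with $P_i\le T/n$.

Let $\chi$ be the unnormalized branch of the interaction with $E_i$ in which no prize has been won. It evolves by the same isometries as $\Psi$, with $G_i$ inserted once per epoch. We bound $e=\Psi-\chi$ as in the quantum union bound [14]. An insertion sends $e$ to $G_ie+(1-G_i)\Psi_k$. For the components $e',\Psi'$ in an eigenspace of $G_i$ with eigenvalue $g\in[0,1]$, convexity gives

$$\|ge'+(1-g)\Psi'\|^2\le g\|e'\|^2+(1-g)\|\Psi'\|^2\le\|e'\|^2+(1-g^2)\|\Psi'\|^2 .$$

Summing over eigenspaces, $\|e\|^2$ grows by at most $\langle\Psi_k|\Pi_i|\Psi_k\rangle$ in epoch $k$. At the end, therefore,

$$\|\Psi-\chi\|\le\sqrt{T/n}. \tag{8}$$

The probability of ever winning the prize is $1-\|\chi\|^2\le2\sqrt{T/n}$, as claimed.

Finally, suppose the agent learns $E$ in $T$ epochs. Consider the event that it has by then output a model within $\epsilon$ of $E$. This event has probability at least $2/3$ in $E$. In $E_i$ it is an error, and has probability at most $1/3$. Applying its projector in Eq. (8) gives $\sqrt{T/n}\ge\sqrt{2/3}-\sqrt{1/3}$, so $T\ge n/18$. ∎

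## IV. Memoryless environments

Let $X\to YB$ be an isometry dilating $\mathcal N$, let $\mathcal N^c$ be the complementary channel, and put $d=\dim X$. Then $W_t=B^{\otimes t}$. The agent receives the purifying output $Y$, so its link to the world is a quantum feedback channel in the sense of Devetak [15]. His resource equality suggests the rate (3). We give a direct proof, including the strong converse that Theorem 1(a) requires. Fix $\eta>0$, and note that $\gamma\ge0$.

### A. Upper bound

The quantity $H(\rho)-H(\rho_Y)$ is the conditional entropy $H(B|Y)$, and is concave in $\rho$. We have

$$\gamma=\max_\rho\min_{0\le s\le1}\big[H(\rho_B)+sH(B|Y)\big],\qquad H(\rho_B)=\inf_\tau\,[-\operatorname{tr}\rho_B\log\tau],$$

where $\tau$ ranges over full-rank states. Apply the minimax theorem first in $s$ and then in $\tau$. With continuity in $s$, this gives $s\in(0,1]$ and a full-rank $\tau$ such that

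$$-\operatorname{tr}\rho_B\log\tau+sH(B|Y)\le\gamma+2\eta\qquad\text{for all }\rho .$$

Put $\kappa=\gamma+3\eta$ and $\omega=(2^\kappa\tau)^{1/s}$. Let $\rho_{RB}$ result from applying $\mathcal N^c$ to a purification of $\rho$, with $R\cong X$. Since $H(RB)=H(\rho_Y)$, the relative entropy obeys

$$D(\rho_{RB}\|\rho_R\otimes\omega)\le-\eta/s\qquad\text{for all }\rho. \tag{9}$$

For $\alpha>1$, write $\beta=(1-\alpha)/2\alpha$ and $Q_\alpha(\xi\|\mu)=\operatorname{tr}(\mu^\beta\xi\mu^\beta)^\alpha$. This quantity does not increase under channels, and $(\alpha-1)^{-1}\log Q_\alpha$ decreases to $D$ as $\alpha\downarrow1$ [16].

With $J$ the Choi operator of $\mathcal N^c$, the quantity $Q_\alpha(\rho_{RB}\|\rho_R\otimes\omega)$ equals

$$\operatorname{tr}\big[(\rho_R^{1/2\alpha}\otimes\omega^\beta)\,J\,(\rho_R^{1/2\alpha}\otimes\omega^\beta)\big]^\alpha ,$$

which is continuous in $\rho$. By Dini's theorem and Eq. (9), there is one $\alpha>1$ for which it is at most $1$ for all $\rho$. Any state $\nu$ on $WX$ arises from a purification of $\nu_X$ by a channel $R\to W$. Hence

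$$Q_\alpha(\mathcal N^c(\nu)\|\nu_W\otimes\omega)\le1 .$$

We now use a known chain-rule argument [17]. Given a state $\xi$ on $WX$ and $\mu>0$ on $W$, set

$$Z=\mu^\beta\xi\mu^\beta,\qquad c=\operatorname{tr}Z_W^\alpha=Q_\alpha(\xi_W\|\mu),\qquad \nu=c^{-1}Z_W^{(\alpha-1)/2}\,Z\,Z_W^{(\alpha-1)/2}.$$

Then $\nu$ is a state and $\nu_W^\beta\nu\nu_W^\beta=c^{-1/\alpha}Z$. Consequently,

$$Q_\alpha(\mathcal N^c(\xi)\|\mu\otimes\omega)=c\,Q_\alpha(\mathcal N^c(\nu)\|\nu_W\otimes\omega)\le Q_\alpha(\xi_W\|\mu).$$

The agent's moves do not change the marginal on $W_t$. By induction, this marginal $\zeta$ satisfies $Q_\alpha(\zeta\|\omega^{\otimes t})\le1$ for every policy. Data processing then gives, for $0\le\Lambda\le1$,

$$\operatorname{tr}\Lambda\,\omega^{\otimes t}\ge(\operatorname{tr}\Lambda\zeta)^{\alpha/(\alpha-1)}. \tag{10}$$

Suppose $n$ policies satisfy Eq. (1) in round $t+1$. Let $\zeta_i$ be their marginals on $W_t$, and put $\Pi_i'=\operatorname{tr}_X\Pi_i/d$. Then $\sum_i\Pi'_i\le1$. Since $\sigma_{t+1}(\pi_i)\le d\,\zeta_i\otimes1$, we have $\operatorname{tr}\Pi'_i\zeta_i\ge\lambda/d^2$.

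Let $P$ project onto the eigenvalues of $(2^\kappa\tau)^{\otimes t}$ that are at least $1$. Because $s\le1$, both $\operatorname{tr}P$ and $\operatorname{tr}P^\perp\omega^{\otimes t}$ are at most $2^{\kappa t}$. From $\Pi'_i\le2P\Pi'_iP+2P^\perp\Pi'_iP^\perp$, one of $P\Pi_i'P$ and $P^\perp\Pi_i'P^\perp$ has expectation at least $\lambda/4d^2$ in $\zeta_i$. In either case, using Eq. (10) for the second,

$$\operatorname{tr}P\Pi'_iP+\operatorname{tr}P^\perp\Pi'_iP^\perp\omega^{\otimes t}\ge(\lambda/4d^2)^{\alpha/(\alpha-1)} .$$

Summing over $i$ yields

$$N_\lambda\le2^{\kappa M+1}(4d^2/\lambda)^{\alpha/(\alpha-1)}=2^{(\gamma+3\eta)M+o(M)} .$$

### B. Lower bound

Let $\rho$ attain the maximum in Eq. (3). We use $l=\lfloor(M-1)/k\rfloor$ blocks of $k=\lceil\sqrt M\rceil$ rounds.

Take the most likely type class of $\rho^{\otimes k}$ in its eigenbasis, and a subspace spanned by $2^a$ of its sequences, comprising at least half of them. The maximally mixed state $\theta$ on this subspace satisfies

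$$\theta\le c\,\rho^{\otimes k},\qquad c=2(k+1)^d,\qquad a\ge kH(\rho)-o(k).$$

Set $a'=\max\{a,\lceil k(H(\rho_Y)+\eta)\rceil\}$. There is a typical subspace for $\rho_Y^{\otimes k}$ of dimension at most $2^{a'}$ and weight $1-2^{-\Omega(k)}$.

For each list $x$ of $l$ Pauli operators on $a$ qubits, define a policy $\pi_x$. It holds an $a$-qubit carrier, initially in a fixed pure state. In block $j$ it does the following.

1. It applies $x_j$ to the carrier, embeds the carrier in the support of $\theta$, and sends the $k$ systems.
2. It compresses the $k$ percepts isometrically into $a'$ qubits and an overflow register. The typical subspace is mapped to overflow zero.
3. It takes $a$ of these qubits as the next carrier, and stores the rest.

In round $kl+1$ it sends a fixed action. Let $\sigma_x$ be the resulting state of $W_{kl}$.

For uniformly random $x$, the input of each block is $\theta$, uncorrelated with everything else. The average world state therefore obeys $\bar\sigma\le c^l\rho_B^{\otimes kl}$, where $c^l=2^{o(M)}$. The average probability of any overflow is at most $lc\,2^{-\Omega(k)}=o(1)$.

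Without overflow the agent holds only $a+l(a'-a)$ qubits. Since the joint state is pure, there are projectors $\Pi_x$ of rank at most $2^{a+l(a'-a)}$ with $\mathbb E\operatorname{tr}\Pi_x\sigma_x=1-o(1)$.

Let $P$ project onto the eigenvalues of $\rho_B^{\otimes kl}$ that are at most $2^{-kl(H(\rho_B)-\eta)}$. Then $\operatorname{tr}P^\perp\bar\sigma\le c^l2^{-\Omega(M)}=o(1)$. By the gentle measurement lemma, $\Lambda_x=P\Pi_xP$ still satisfies $\mathbb E\operatorname{tr}\Lambda_x\sigma_x=1-o(1)$. On the other hand,

$$\operatorname{tr}\Lambda_x\bar\sigma\le2^{a+l(a'-a)}\,c^l\,2^{-kl(H(\rho_B)-\eta)}\le2^{-(\gamma-2\eta)M+o(M)} .$$

Lemma 2 with $C=N_\lambda$ now gives

$$1-o(1)-N_\lambda\,2^{-(\gamma-2\eta)M+o(M)}\le2\lambda\le2/3 .$$

Thus $N_\lambda\ge2^{(\gamma-2\eta)M-o(M)}$. As $\eta$ was arbitrary, Theorem 2 follows. ∎

For the examples, note that the expression maximized in Eq. (3) is $\min\{H(B),I(R;B)\}$. It vanishes for all inputs exactly when $B$ is decoupled from $R$, which is the condition for perfect correction. For a Pauli channel, the diagonal of $\rho_B$ in the basis of error labels is the error distribution. Its entropy bounds $H(\rho_B)$, and the maximally mixed input attains this bound with $H(\rho_Y)=H(\rho)$.

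## V. Classical task environments

### A. Proof of Theorem 3

Related arguments compare exact quantum and reversible branching programs [18], and construct minimal reversible automata [19].

Consider any extension. Its answers to a classical word $u$ are certain, so the world is left in a pure state $\varphi(u)$, and

$$V_t\big(\varphi(u)\otimes|a\rangle\big)=\varphi(ua)\otimes|a,s\rangle ,$$

where $s$ is the prescribed percept. The world contains the record, so words of equal length with different percept sequences have orthogonal states. As $V_t$ is an isometry, it follows that

$$\langle\varphi(u)|\varphi(v)\rangle=\langle\varphi(ua)|\varphi(va)\rangle . \tag{11}$$

Indeed, if the two new percepts agree this is immediate, and otherwise both sides vanish. Iterating Eq. (11) along a distinguishing continuation shows that inequivalent words have orthogonal states.

We claim that each class $q$ contains $m(q)$ words with mutually orthogonal states. Choose the maximizing action $a$ in Eq. (4). By induction, each $q'$ with $q'a=q$ contains $m(q')$ such words, and words from different classes $q'$ also have orthogonal states. Appending $a$ preserves orthogonality by Eq. (11), which proves the claim.

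At the maximizing length in Eq. (4) we thus have $w$ orthogonal states. The next action supplies a further factor $|\mathcal A|$. By Lemma 1, $N_\lambda\ge|\mathcal A|w/\lambda$.

For the matching extension, take memory states $(q,j)$ with $1\le j\le m(q)$. By Eq. (4), for each action $a$ there is an injection $\iota_a$ between consecutive levels that sends every $(q',j)$ to a state of the form $(q'a,j')$. Define

$$|q',j\rangle|a\rangle\longmapsto|\iota_a(q',j)\rangle|a,s\rangle ,$$

where $s$ is the last percept of the class $q'a$. This is a classical reversible map. The record is a function of the class, so in each round all world states lie in a fixed subspace of dimension at most $|\mathcal A|w$. Lemma 1 gives $N_\lambda\le|\mathcal A|w/\lambda$. ∎

For the first example, $m(q)$ never exceeds the number of words in $q$. The classes that can still be rewarded therefore have total weight at most $k$. The weight of the remaining class grows by at most $k$ per round, so $w\le kM$.

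For the second example, consider words without two consecutive ones. Their two classes, determined by the last letter, have weights evolving as $(m_0,m_1)\mapsto(m_0+m_1,m_0)$ up to length $M-1$.

### B. Proof of the Corollary

Purify the percept process by generating each percept with an isometry controlled on the record. All other operations use the record only as a control. A percept sequence $\mathbf s$ therefore has a probability $p(\mathbf s)$ that does not depend on the policy. For $t\le M$, block diagonality gives

$$\sigma_t(\pi)=\sum_{\mathbf s}p(\mathbf s)\,|\mathbf s\rangle\langle\mathbf s|\otimes\sigma_{\mathbf s}(\pi)\le\sum_{\mathbf s}p(\mathbf s)\,|\mathbf s\rangle\langle\mathbf s|\otimes1 ,$$

where $\sigma_{\mathbf s}(\pi)$ is a state of the hidden register and $X_t$. The reward is generated after the last action and does not enter these states. The right side has trace $L|\mathcal A|$, so $N_\lambda\le L|\mathcal A|/\lambda$ by Lemma 1. Theorem 1(a) completes the proof. ∎
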